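# WDR-learners: Double Robustness of Implicit Generative Models in Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust learners of potential outcome distributions combine a propensity score with a generative outcome model. Their guarantees typically compare densities, whereas a deep generative model may have no density and may be accurate only in Wasserstein distance. We determine how much double robustness survives in this setting. Let the propensity score have uniform error $\epsilon$, and let the outcome model have $W_2$-error $\delta$. For every target law $\mu$, we identify the minimax $W_2$-error caused by these two errors, up to constants that depend only on overlap. It is of order $\epsilon\delta$ if and only if $\mu$ satisfies a reverse transport inequality. It is of order $\sqrt\epsilon\,\delta$ for targets with separated modes, and every exponent between $1/2$ and $1$ occurs. The standard doubly robust likelihood can incur $\sqrt\epsilon\,\delta$ even for Gaussian targets. We construct Wasserstein doubly robust learners (WDR-learners) that attain the optimal remainder. For finite classes of bi-Lipschitz conditional generators, we obtain a dimension-free quasi-oracle inequality in $W_2$ with a product remainder and no regularity assumption on the ground truth.

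## 1 Introduction

Conditional distributions of potential outcomes (CDPOs) describe the tails and modes of a treatment response, which averages hide. Melnychuk & Feuerriegel (2025) proposed GDR-learners, which fit a generative model to the CDPOs with a doubly robust risk. They bound the resulting error by an optimization term plus a product of two nuisance errors.

That product involves the $L_4$-distance between the true and the estimated outcome *densities*. Yet their algorithm only samples from the outcome model, their discussion of rates appeals to the manifold hypothesis, and most of their experiments report $W_2$. On a manifold, a good generator can be singular with respect to the truth, so density errors carry no information. This raises the question: **is double robustness possible when both the outcome model and the final answer are judged in $W_2$?**

We show that the answer depends on the geometry of the target (Table 1).

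**Table 1: Optimal nuisance remainder in $W_2$, for small $\delta$.**

| Target law | Remainder |
|---|---|
| Arbitrary $\mu$ | $\omega_\mu(\epsilon,\delta)$, see Definition 1 |
| Log-concave, in any dimension | $\epsilon\delta$ |
| Bi-Lipschitz image of a log-concave law | $\epsilon\delta$, up to the condition number |
| Density $\propto\lvert y\rvert^{k-1}$ on $[-1,1]$, $k>2$ | $\epsilon^{1/2+1/k}\delta$, in the worst case over $\delta$ |
| Two separated modes | $\sqrt\epsilon\,\delta$ |

Our **contributions** are the following. **(1)** We prove a quasi-oracle inequality in $W_2$ for finite classes of conditional generators (Theorem 1). **(2)** We characterize the targets at which the remainder is a product (Theorem 2). **(3)** We determine the minimax remainder at every target, and attain it with a polynomial-time learner that knows neither $\epsilon$, $\delta$, nor the geometry (Theorems 3 and 4).

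## 2 Related Work

**Doubly robust learning of distributions.** Product remainders are known for density projections (Kennedy et al., 2023), general orthogonal risks (Foster & Syrgkanis, 2023) and conditional mean embeddings (Anancharoenkij & Ponnoprat, 2026). Luedtke & Fukumizu (2025) obtain one for the excess risk of generative losses, under curvature and mixed-Lipschitz conditions on the loss.

**Wasserstein guarantees.** The closest works measure the outcome nuisance in $W_1$. Dance et al. (2026) derive a product remainder for a flow-matching moment condition. Guan et al. (2026) prove an end-to-end $W_1$ bound, in which the product enters squared field errors together with inverse powers of a smoothing level. Tamano & Imaizumi (2026) obtain density-free minimax rates in $W_1$ when conditioning on all covariates, without a nuisance stage.

**Structure-agnostic optimality.** Balakrishnan et al. (2023) and Jin & Syrgkanis (2025) show that first-order debiasing is optimal for scalar functionals with black-box nuisances. Our lower bound uses their framework and a hidden-partition construction in the spirit of Robins & Ritov (1997).

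**Tools.** Our selection rule is that of $\rho$-estimation (Baraud et al., 2017), which Baraud (2021) extended to losses including $W_1$. The transport inequality for log-concave laws follows the argument of Loeper (2006) and Peyre (2018), based on McCann (1997). Our transport correction combines the ideas of targeted learning (van der Laan & Rubin, 2006) and changes-in-changes (Athey & Imbens, 2006; Torous et al., 2024). The assignment lemma used to analyze it is due to Xu (2026).

**Research gap.** We know of no earlier work that identifies the optimal remainder in $W_2$, or that attains a product remainder in $W_2$ from $W_2$-accuracy of the outcome model alone.

## 3 CDPOs in Wasserstein distance

**Notation.** A *law* is a probability measure on $\mathbb R^{d_y}$ with a finite second moment. We write $\mu f=\int f\,d\mu$, and $\langle y\rangle$ is the point mass at $y$. For measures of equal mass, $W_2^2(\alpha,\beta)$ is the unnormalized quadratic transport cost. For conditional laws, we set $\mathbb W(g,g')^2=\mathbb E\,W_2^2(g_V,g'_V)$.

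Let $\mathcal F$ be the set of $C^1$ functions with a 2-Lipschitz gradient, and let $N_\mu(f)=\|\nabla f\|_{L_2(\mu)}$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on the overlap constant $\kappa$.

**Problem setup and causal estimand.** We observe $n$ i.i.d. copies of $(X,A,Y)$ and fix a treatment $a$. For a subvector $V$ of $X$, the target is the law $\mu_v$ of $Y[a]$ given $V=v$. We assume $\mathbb E|Y[a]|^2<\infty$.

**Causal assumptions and identification.** We assume consistency, unconfoundedness and overlap, $\pi(x)=\mathbb P(A=a\mid X=x)\ge\kappa>0$. Let $\xi_x$ be the law of $Y$ given $X=x$ and $A=a$. Then $\mu_v=\mathbb E[\xi_X\mid V=v]$.

**Nuisance estimates.** We are given $\hat\pi$ with values in $[\kappa,1]$ and a sampler $\hat\xi_x$, both fitted on separate data and treated as fixed. We assume only that, for some $\epsilon\in(0,1]$ and $\delta>0$,

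$$\|\pi-\hat\pi\|_{L_\infty}\le\epsilon,\qquad \mathbb E\,W_2^2(\xi_X,\hat\xi_X)\le\delta^2. \tag{1}$$

Remark 1 explains the uniform norm. We write $R=\mathbb 1\{A=a\}/\hat\pi(X)$ and $w=\pi(X)/\hat\pi(X)$. For each unit we draw one synthetic outcome $\tilde Y\sim\hat\xi_X$.

**Outlook.** All our results are expressed through one quantity.

**Definition 1 (Modulus of double robustness).** A pair of measures $(\alpha,\beta)$ is *$\mu$-admissible* if $0\le\alpha,\beta\le\mu$ and their masses agree. Define

$$\omega_\mu(\epsilon,\delta)=\sup\Big\{W_2\big(\mu,\ \mu+\epsilon(\alpha-\beta)\big):\ (\alpha,\beta)\text{ is $\mu$-admissible},\ W_2(\alpha,\beta)\le\delta\Big\},$$

and let $\rho_\mu(\epsilon)=\sup_{\delta>0}\omega_\mu(\epsilon,\delta)/\delta$.

Moving $\epsilon\beta$ directly to $\epsilon\alpha$ shows that

$$\omega_\mu(\epsilon,\delta)\le\sqrt\epsilon\,\delta. \tag{2}$$

It can be much cheaper to relay this mass through the rest of $\mu$, so that a large mass moves a distance of order $\epsilon\delta$. Double robustness depends on whether this is possible.

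## 4 Naïve double robustness

Let $V=\emptyset$. The population GDR risk is a generative loss integrated against the pseudo-distribution

$$\tilde\mu=\mathbb E\big[w\,\xi_X+(1-w)\,\hat\xi_X\big].$$

For 1-Lipschitz $f$, we have $|\tilde\mu f-\mu f|\le\epsilon\delta/\kappa$. This explains the product remainders in $W_1$. The same does not hold in $W_2$.

**Proposition 1.** *For every $\epsilon\le1/4$ and $\delta>0$, there is an instance of (1) with $\kappa=1/4$ and a Gaussian target $\mu$ with the following property. The maximizer of $\int\log g\,d\tilde\mu$, taken either over all densities or over all Gaussian densities, is at $W_2$-distance at least $(\sqrt2-1)\sqrt\epsilon\,\delta$ from $\mu$.*

*Proof.* See Appendix B.2.

The Gaussian in this example is narrow, like the noise transverse to a data manifold. The pseudo-distribution retains a fraction $\epsilon$ of the synthetic outcomes, and these lie a distance $\delta$ from the data. This does not contradict the density bound for GDR-learners. It shows that the same loss should not be applied to real and synthetic outcomes.

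## 5 Wasserstein doubly robust learners (WDR-learners)

**Model-based WDR-learner.** Let $\mathcal G$ be a finite class of conditional laws, and order it arbitrarily. For $g$ preceding $g'$, we use *two different critics*, $\bar f$ and $\bar h$, and set

$$\hat S(g,g')=\mathbb P_n\Big\{R\,\bar f(V,Y)+(1-R)\,\bar h(V,\tilde Y)-\tfrac14W_2^2(g_V,g'_V)\Big\}. \tag{3}$$

Here $\mathbb P_n$ is the sample average. The critic $\bar f$ is a clipped transport potential between $g_v$ and $g'_v$. The critic $\bar h$ is built to approximate that potential at a real outcome when it is evaluated at *any* nearby synthetic outcome. Appendix B.3 constructs both. If $\epsilon$ exceeds a threshold depending on $\kappa$, the first two terms in (3) are replaced by $\bar f(V,\tilde Y)$.

With $\hat S(g',g)=-\hat S(g,g')$ and $\hat S(g,g)=0$, the learner returns

$$\hat g\in\arg\min_{g\in\mathcal G}\max_{g'\in\mathcal G}\hat S(g,g').$$

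### 5.1 Theoretical properties

**Theorem 1 (Quasi-oracle efficiency and double robustness in $W_2$).** *Let $\zeta\in(0,1)$ and $\ell=\log(2|\mathcal G|/\zeta)$. Suppose $\sigma>0$ satisfies, for all $g,g'\in\mathcal G$, all $v$ and all $f\in\mathcal F$,*

$$W_2(g_v,g'_v)\le\sigma,\qquad \operatorname{Var}_{g_v}(f)\le\sigma^2N_{g_v}(f)^2+\sigma^4\ell/n. \tag{4}$$

*Let $\varrho=\max\{\epsilon,\sup_{g,v}\rho_{g_v}(\epsilon)\}$, so that $\varrho\le\sqrt\epsilon$. Under (1), with probability at least $1-\zeta$,*

$$\mathbb W(\hat g,\mu)\ \lesssim\ \underbrace{\min_{g\in\mathcal G}\mathbb W(g,\mu)+\sigma\sqrt{\ell/n}}_{\text{(I) oracle error}}\ +\ \underbrace{\varrho\,\delta}_{\text{(II) nuisance error}}.$$

*The learner uses $\kappa,\epsilon,\sigma$ and $\zeta$, but not $\delta$.*

*Proof.* See Appendix B.3.

**Note on the assumptions.** Condition (4) concerns only the class we choose, not the ground truth or the nuisance model. Its second part holds under a Poincaré inequality with constant $\sigma^2$. Moreover, if $n\ge\ell$, then *every* class supported in a set of diameter $B$ satisfies (4) with $\sigma=B(n/\ell)^{1/4}$. Indeed, (7) below gives $\operatorname{Var}(f)\le B^2N(f)^2+B^4$.

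The next theorem says when term (II) is a product. Let $\chi_\mu\in[0,\infty]$ be the smallest constant in the *reverse transport inequality*

$$|\alpha f-\beta f|\le\chi_\mu\,N_\mu(f)\,W_2(\alpha,\beta)\quad\text{for all $f\in\mathcal F$ and all $\mu$-admissible }(\alpha,\beta). \tag{5}$$

**Theorem 2 (Geometry of double robustness).**

*(a) For every law $\mu$,*

$$\chi_\mu\le\sup_{\epsilon,\delta}\frac{\omega_\mu(\epsilon,\delta)}{\epsilon\delta}\le4\chi_\mu.$$

*Moreover, $\omega_\mu(\epsilon,\delta)\ge\epsilon\delta/12$ whenever $\delta<\sup\{W_2(\mu,\nu):\nu\text{ a law},\ \nu\le2\mu\}$.*

*(b) Let $\gamma$ be a log-concave law on some $\mathbb R^{d_z}$. Let $G$ map its support into $\mathbb R^{d_y}$ with*

$$l|z-z'|\le|G(z)-G(z')|\le L|z-z'|.$$

*If $K^{-1}G_\#\gamma\le\mu\le K\,G_\#\gamma$, then $\chi_\mu\le KL/l$. In particular, $\chi_\mu\le1$ for every log-concave $\mu$.*

*(c) Suppose $\mu$ is carried by two sets of positive mass at a positive distance. Then there is $c_\mu>0$ such that $\omega_\mu(\epsilon,\delta)\ge c_\mu\sqrt\epsilon\,\delta$ for all $\epsilon$ and all $\delta\le c_\mu$.*

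*(d) Let $\mu$ have density $\frac k2|y|^{k-1}$ on $[-1,1]$, for a real $k>2$. Then $\rho_\mu(\epsilon)\asymp\epsilon^{1/2+1/k}$ for $\epsilon\le1/2$, with constants depending only on $k$.*

*Proof.* See Appendix B.4.

**Corollary 1 (Implicit generators).** *Suppose each $g_v$ is the law of $G(v,Z)$, where $Z$ is standard Gaussian and $G(v,\cdot)$ is bi-Lipschitz with constants $l\le L$. Let $\sigma\ge L$ bound all distances $W_2(g_v,g'_v)$. Then, with probability at least $1-\zeta$,*

$$\mathbb W(\hat g,\mu)\lesssim\min_{g\in\mathcal G}\mathbb W(g,\mu)+\sigma\sqrt{\frac{\log(2|\mathcal G|/\zeta)}n}+\frac Ll\,\epsilon\delta .$$

*Proof.* The Gaussian Poincaré inequality, applied to $f\circ G(v,\cdot)$, gives (4). Theorem 2(a,b) gives $\varrho\le4\epsilon L/l$. ∎

**Interpretation.** The constant in Corollary 1 does not depend on the dimension of the covariates, the outcomes or the latent variable. The result covers well-conditioned normalizing flows and generators supported on lower-dimensional manifolds. The nuisance model may miss the manifold entirely or collapse onto finitely many points. Nuisance errors of order $n^{-1/4}$ are still absorbed by the oracle error. Infinite classes are handled by passing to a finite net.

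### 5.2 A transport instantiation

We now take $V=\emptyset$; a discrete $V$ can be handled stratum by stratum. Let $\bar w=w/\mathbb Ew$ and

$$P^w=\mathbb E[\bar w\,\xi_X],\qquad Q^w=\mathbb E[\bar w\,\hat\xi_X],\qquad Q=\mathbb E[\hat\xi_X].$$

These are the laws of the weighted real outcomes, the weighted synthetic outcomes and the unweighted synthetic outcomes.

**Transport correction.** We learn a Markov kernel $T$ that carries $Q^w$ approximately to $P^w$, and report $QT$. This uses no negative weights. Let $F=W_2(Q^wT,P^w)$ be the fitting error. Let $M_p$ be the $L_p$-norm of the displacement of $T$ when its input has law $Q^w$.

**Proposition 2.** *Every kernel $T$ with $M_2<\infty$ satisfies*

$$W_2(QT,\mu)\lesssim F+\omega_\mu(\epsilon,\ \delta+M_2+F).$$

*If $\chi_\mu<\infty$, $\|\pi-\hat\pi\|_{L_4}\le\epsilon_4\le1$ and $\mathbb E\,W_4^4(\xi_X,\hat\xi_X)\le\delta_4^4$, then also*

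$$W_2(QT,\mu)\lesssim(1+\chi_\mu)F+\chi_\mu\,\epsilon_4\,(\delta_4+M_4)\sqrt{\log(e/\epsilon_4)}.$$

*Proof.* See Appendix B.5.

The second bound is a density-free counterpart of the $L_4\times L_4$ bound for GDR-learners.

**Transport WDR-learner.** Let $m=\lfloor\kappa^2n/8\rfloor\ge2$.

1. Set $m$ units aside. Among the others, keep each unit with $A=a$ with probability $\kappa/\hat\pi(X)$. The learner *fails* if fewer than $2m-1$ units are kept.
2. Let $Y_1,\dots,Y_m$ be the real outcomes of the first $m$ kept units. Take the synthetic outcomes of the next $m-1$ kept units as reference points.
3. For each $i$, let $H(i)$ be the smallest total squared distance of a matching between the reference points and $\{Y_j:j\ne i\}$. Set $T(z)=Y_i$, where $i$ minimizes $|z-Y_i|^2+H(i)$. Ties are broken as in Lemma 4.
4. Apply $T$ to the synthetic outcomes of the units set aside, and return the empirical law $\hat\mu$ of the results.

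Let $r_j(\mu)^2$ be the expected squared $W_2$-error of the empirical law of $j$ i.i.d. draws from $\mu$. Put $\bar r_m(\mu)^2=\frac1m\sum_{j\le m}r_j(\mu)^2$, which tends to zero for every law.

**Theorem 3 (Adaptation to every target).** *The transport WDR-learner runs in polynomial time and fails with probability at most $e^{-m}$. Under (1), conditionally on not failing,*

$$\mathbb E\,W_2(\hat\mu,\mu)\lesssim\bar r_m(\mu)+\omega_\mu(\epsilon,\delta).$$

*Proof.* See Appendix B.5.

For example, let $\mu$ be a bi-Lipschitz image of the uniform law on $[0,1]^k$, with $k\ge5$. Then $r_j(\mu)=O(j^{-1/k})$ (Fournier & Guillin, 2015). The error is therefore $O(n^{-1/k}+\epsilon\delta)$ in any ambient dimension.

### 5.3 Minimax optimality

Let $X=(X_0,X_1)$, where $X_1$ is uniform on $[0,1]$ and independent of $X_0$. Let $\hat\pi\in[2\kappa,1-2\kappa]$ and $\hat\xi$ be *arbitrary* functions of $X_0$, and suppose $\mu=\mathbb E\,\hat\xi_X$ is a law.

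Let $\mathcal P$ contain all data-generating processes with this covariate law that satisfy (1) and $\kappa\le\pi\le1-\kappa$, and whose target $\mu_P$ lies between $\mu/2$ and $2\mu$. Define the minimax risk

$$\mathfrak M_n=\inf_{\hat\mu}\sup_{P\in\mathcal P}\mathbb E_P\,W_2(\hat\mu,\mu_P).$$

**Theorem 4 (The modulus is the minimax remainder).** *For every $\mu$, $\epsilon$, $\delta$ and $n\ge16/\kappa^2$,*

$$\frac\kappa{12}\,\omega_\mu(\epsilon,\delta)\ \le\ \mathfrak M_n\ \lesssim\ \omega_\mu(\epsilon,\delta)+\bar r_m(\mu)+e^{-m}\delta .$$

*Hence $\lim_n\mathfrak M_n\asymp\omega_\mu(\epsilon,\delta)$. In particular, a remainder $O(\epsilon\delta)$, uniformly in $\epsilon$ and $\delta$, is attainable at $\mu$ if and only if $\chi_\mu<\infty$.*

*Proof.* See Appendix B.6.

The lower bound uses only two targets, which lie within a factor of two of each other. Taking them as $\mathcal G$ shows that the coefficient $\rho_\mu(\epsilon)$ in Theorem 1 cannot be improved either.

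**Remark 1 (The uniform norm is needed).** Suppose the nuisances are exact outside a stratum $\{V=1\}$ of probability $\theta$. Apply the lower bound inside that stratum with $\mu=N(0,1)$, propensity error $1$ and outcome error $\delta/\sqrt\theta$. Then $\|\pi-\hat\pi\|_{L_q}\le\theta^{1/q}$. By Theorem 2(a), the minimax $\mathbb W$-risk is nevertheless $\gtrsim\delta$ for all small $\delta$. So no $L_q$-norm with $q<\infty$ forms a product with the mean-square $W_2$-error.

**Conclusion.** Wasserstein accuracy of the outcome model gives a product remainder in $W_2$ exactly at the targets that satisfy (5). These include all log-concave laws and their bi-Lipschitz images, and exclude laws with separated modes. Two limitations remain. The model-based learner compares all pairs of candidates and needs a bound on $\epsilon$. The transport learner is efficient and adaptive, but its sampling error is that of an empirical measure.

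## Appendix A: Background materials

We use the following standard facts. For (F1)–(F3), see Villani (2009, Chapters 4–5), apart from the properties of the Moreau envelope, which are classical convex analysis.

**(F1)** $W_2^2$ is jointly convex and positively homogeneous in its two arguments. Optimal couplings can be chosen measurably in a parameter, and couplings can be glued.

**(F2)** An optimal coupling $(U,U')$ satisfies $U'\in\partial\varphi(U)$ almost surely, for some proper lower semicontinuous convex $\varphi$. The Moreau envelope $\Phi(z)=\min_u\{\varphi(u)+|z-u|^2/2\}$ is $C^1$, and $2\nabla\Phi-\mathrm{Id}$ is 1-Lipschitz. If $u'\in\partial\varphi(u)$, then $\nabla\Phi(u+u')=u'$.

**(F3)** For a continuous cost $c\ge0$, the optimal transport cost between $g$ and $g'$ equals $\sup(g\psi_1+g'\psi_2)$. The supremum is over bounded continuous functions with $\psi_1(u)+\psi_2(u')\le c(u,u')$.

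**(F4)** (McCann, 1997.) Let $\Psi$ be the Brenier map between densities $a_0$ and $a_1$ of equal mass, and let $\Psi_t=(1-t)\mathrm{Id}+t\Psi$. For $t\in[0,1]$, the image of $a_0$ under $\Psi_t$ has a density $a_t$. Almost everywhere with respect to $a_0$, the matrix $\nabla\Psi$ is symmetric positive definite and $a_0(z)=a_t(\Psi_tz)\det\nabla\Psi_t(z)$.

Finally, every $f\in\mathcal F$ satisfies

$$|f(y')-f(y)-\nabla f(y)\cdot(y'-y)|\le|y'-y|^2. \tag{6}$$

Consequently,

$$|f(y')-f(y)|\le|\nabla f(y)|\,|y'-y|+|y'-y|^2,\qquad |\nu f-\mu f|\le N_\mu(f)W_2(\mu,\nu)+W_2^2(\mu,\nu). \tag{7}$$

## Appendix B: Theoretical results

### B.1 Two lemmas

**Lemma 1 (First critic).** *For laws $g,g'$ at distance $W=W_2(g,g')$, there is $f\in\mathcal F$ with*

$$gf=0,\qquad W^2/2\le g'f\le3W^2/2,\qquad N_g(f)\le2W,\qquad N_{g'}(f)\le2W.$$

*Proof.* Take $(U,U')$ and $\Phi$ from (F2), and set $f(y)=\Phi(2y)-|y|^2$. Then $\nabla f(y)=(2\nabla\Phi-\mathrm{Id})(2y)$ is 2-Lipschitz, and it equals $U'-U$ at the midpoint $(U+U')/2$.

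Hence $|\nabla f|\le2|U'-U|$ at both $U$ and $U'$. Applying (6) from the midpoint to each endpoint gives

$$\big|f(U')-f(U)-|U'-U|^2\big|\le|U'-U|^2/2.$$

Take expectations and subtract the constant $gf$ from $f$. ∎

**Lemma 2 (Comparison).** *Let $K,t\ge1$, and let $\mu,\nu,\mu',\nu'$ be laws.*

*(a) If $\mu\le K\mu'$ and $\nu'-\mu'=t(\nu-\mu)$, then $W_2(\mu',\nu')\le6t\sqrt K\,W_2(\mu,\nu)$.*

*(b) Let $0\le\alpha,\beta\le K\mu$ have equal mass, with $W_2(\alpha,\beta)\le K\delta$. If $\nu'=\mu+\epsilon(\alpha-\beta)$ is a law, then $W_2(\mu,\nu')\le6K^2\omega_\mu(\epsilon,\delta)$. In particular, $\omega_\mu(\epsilon,K\delta)\le6K^2\omega_\mu(\epsilon,\delta)$.*

*(c) If $\mu/K\le\mu'\le K\mu$, then $\omega_{\mu'}\le6K^{3/2}\omega_\mu$ and $r_j(\mu')\le6K^{3/2}r_j(\mu)$.*

*Proof.* (a) Write $W=W_2(\mu,\nu)$ and $W'=W_2(\mu',\nu')$. Take $f$ from Lemma 1 for $(\mu',\nu')$, so that $N_\mu(f)\le2\sqrt KW'$. By (7),

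$$W'^2/2\le t(\nu f-\mu f)\le t\big(2\sqrt K\,W'W+W^2\big).$$

Thus $W'\le(4t\sqrt K+\sqrt{2t})W\le6t\sqrt KW$.

(b) The pair $(\alpha/K^2,\beta/K^2)$ is $\mu$-admissible, and its members are at distance at most $\delta$. Apply (a) with $\mu'=\mu$ and $t=K^2$.

(c) If $(\alpha,\beta)$ is $\mu'$-admissible, then $(\alpha/K,\beta/K)$ is $\mu$-admissible. The first claim follows from (a) with $t=K$.

For the second, write $\mu=\mu'/K+(1-1/K)\mu''$ for a law $\mu''$. Take $j$ draws from $\mu'$, with empirical law $\mu'_j$. Keep each with probability $1/K$, and otherwise replace it by a draw from $\mu''$. The result is an i.i.d. sample from $\mu$, whose empirical law has conditional mean $\nu=\mu+(\mu'_j-\mu')/K$. Convexity gives $\mathbb E\,W_2^2(\mu,\nu)\le r_j(\mu)^2$. Now apply (a) with $\nu'=\mu'_j$ and $t=K$. ∎

### B.2 Proof of Proposition 1

Let $X$ be uniform on $\{0,1\}$. Take $\hat\pi\equiv1/2$, $\pi(0)=1/2-\epsilon$ and $\pi(1)=1/2+\epsilon$. With $s=\sqrt\epsilon\,\delta$, let

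$$\xi_0=\xi_1=\hat\xi_1=N(0,s^2),\qquad \hat\xi_0=N(\delta,s^2).$$

Then (1) holds, $\mu=N(0,s^2)$ and $\tilde\mu=(1-\epsilon)N(0,s^2)+\epsilon N(\delta,s^2)$.

The unrestricted maximizer is $\tilde\mu$, and the Gaussian maximizer matches its first two moments. Both therefore have second moment $2s^2$. By the triangle inequality in $L_2$, both are at distance at least $(\sqrt2-1)s$ from $\mu$. ∎

### B.3 Proof of Theorem 1

The main step converts the modulus into a critic for synthetic outcomes. It combines Kantorovich duality with a McShane-type extension.

**Lemma 3 (Second critic).** *Let $g$ be a law with $\rho_g(\epsilon)\le\varrho$. Let $f\in\mathcal F$, $\eta\in(0,1]$ and $s>0$. There are Borel functions $h$ and $\psi\ge0$ such that $g\psi\le\eta N_g(f)^2+s^2$ and*

$$\epsilon\,|h(y)-f(u)|\le\psi(u)+\frac{6\varrho^2}\eta\,|u-y|^2\qquad\text{for all }u,y.$$

*Proof.* Write $N=N_g(f)$ and $\lambda=3\varrho^2/\eta$. Let $(U,U')$ be any coupling of $g$ with itself, and let $t^2=\mathbb E|U-U'|^2$.

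Let $\alpha$ and $\beta$ be the laws of $U$ and $U'$ restricted to the event $\{f(U)>f(U')\}$. This pair is $g$-admissible, and $W_2(\alpha,\beta)\le t$. Applying (7) to $g$ and $g+\epsilon(\alpha-\beta)$ gives $\epsilon(\alpha f-\beta f)\le N\varrho t+\varrho^2t^2$. The opposite event is handled in the same way, so

$$\epsilon\,\mathbb E|f(U)-f(U')|\le2N\varrho t+2\varrho^2t^2\le\eta N^2+\lambda t^2 .$$

Now apply (F3) to the nonnegative cost

$$\lambda|u-u'|^2-\epsilon|f(u)-f(u')|+\epsilon|f(u)|+\epsilon|f(u')|.$$

Its optimal value between $g$ and $g$ is at least $2\epsilon\,g|f|-\eta N^2$. Take potentials $\psi_1,\psi_2$ within $s^2$ of optimal, and put $\psi=\epsilon|f|-(\psi_1+\psi_2)/2$. Then $2g\psi\le\eta N^2+s^2$. Since the cost is symmetric,

$$\epsilon|f(u)-f(u')|\le\psi(u)+\psi(u')+\lambda|u-u'|^2. \tag{8}$$

Taking $u=u'$ shows that $\psi\ge0$. Define $h$ by

$$\epsilon h(y)=\inf_{u'}\big\{\epsilon f(u')+\psi(u')+2\lambda|u'-y|^2\big\}.$$

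The choice $u'=u$ gives the required upper bound on $\epsilon(h(y)-f(u))$. The lower bound follows from (8) and $|u-u'|^2\le2|u-y|^2+2|u'-y|^2$. Finally, $h$ is upper semicontinuous and hence Borel. ∎

**Construction of the critics.** Let $s=\sigma\sqrt{\ell/n}$. Let $\eta\in(0,1]$ be a constant depending only on $\kappa$, fixed in Step 4, and put $\tau=\sigma^2/\eta$.

To settle measurability, take a countable $W_2$-dense subset of $\{g_v:g\in\mathcal G,\ v\}$. Replace each $g_v$ by the first member of this subset within distance $s$. This preserves (4) and the bound $\rho_{g_v}(\epsilon)\le\varrho$, and changes the final bound by $O(s)$. Only countably many pairs of laws then occur, so all choices below are measurable in $v$.

Fix $g$ preceding $g'$. For each $v$, take $f(v,\cdot)$ from Lemma 1 for $(g_v,g'_v)$. Then take $h(v,\cdot)$ and $\psi(v,\cdot)$ from Lemma 3 for $g_v$ and this $f$. Writing $[x]_c$ for $x$ clipped to $[-c,c]$, set

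$$\bar f=[f]_\tau,\qquad\bar h=[h]_{\epsilon\tau}.$$

Clipping is 1-Lipschitz, and $|x-[x]_c|\le x^2/c$. We use (3) when $\epsilon\le\eta^2$, and we treat this case first. Below, $C$ denotes universal constants, and we omit the argument $V$.

**Step 1: Coupling.** Let $g^*$ minimize $\mathbb W(\cdot,\mu)$ over $\mathcal G$, with value $b$. Suppose $g^*\in\{g,g'\}$, and write $\mathbb W=\mathbb W(g,g')$. Let $Y$ now denote the potential outcome. By gluing, we construct variables such that:

- given $X$, the pair $(Y,\tilde Y)$ is optimal for $(\xi_X,\hat\xi_X)$;
- given $V$, the pair $(U,U')$ is optimal for $(g_V,g'_V)$;
- given $V$, the pair $(Y,U^*)$ is optimal for $(\mu_V,g^*_V)$, where $U^*=U$ if $g^*=g$ and $U^*=U'$ otherwise.

Let $S$ be the summand in (3). Its mean, and the bound on its second moment below, involve $Y$ and $\tilde Y$ only through the laws of $(X,Y)$ and $(X,\tilde Y)$. We may therefore compute them under this coupling.

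Define

$$\mathcal E=\eta\,\mathbb W^2+\frac{b^2+s^2+\varrho^2\delta^2}\eta,\qquad Z=\psi(U)+\frac{6\varrho^2}\eta|U-\tilde Y|^2 .$$

We claim that

$$\frac{\mathbb Ef(U)^2+\mathbb Ef(U^*)^2}\tau+\mathbb E|f(Y)-f(U^*)|+\epsilon\,\mathbb E|f(U^*)-f(U)|+\mathbb EZ\le C\mathcal E. \tag{9}$$

We bound the four terms in turn.

- By Lemma 1 and (4), each second moment is at most $\sigma^2(7\mathbb W^2+s^2)\le7\tau\mathcal E$.
- By (7), the second term is at most $2\mathbb Wb+b^2\le2\mathcal E$.
- By (7), the third term is at most $3\epsilon\mathbb W^2\le3\mathcal E$.
- For the fourth, use $\mathbb E\psi(U)\le4\eta\mathbb W^2+s^2$, $\ \mathbb E|U-\tilde Y|^2\le3(\mathbb W^2+b^2+\delta^2)$ and $\varrho^2\le\epsilon\le\eta^2$.

**Step 2: Mean.** Put $\theta=\mathbb Ef(U^*)-\mathbb W^2/4$. By Lemma 1, $\theta=-\mathbb W^2/4$ if $g^*=g$, and $\theta\ge\mathbb W^2/4$ if $g^*=g'$. By unconfoundedness,

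$$\mathbb ES-\theta=\mathbb E\big[\bar f(Y)-f(U^*)\big]+\mathbb E\big[(w-1)\big(\bar f(Y)-\bar h(\tilde Y)\big)\big].$$

The properties of clipping and Lemma 3 give

$$|\bar f(Y)-f(U^*)|\le|f(Y)-f(U^*)|+f(U^*)^2/\tau,$$

$$\epsilon\,|\bar f(Y)-\bar h(\tilde Y)|\le|\bar f(Y)-f(U^*)|+\epsilon\,|f(U^*)-f(U)|+f(U)^2/\tau+Z.$$

Since $|w-1|\le\epsilon/\kappa$, the bound (9) yields $|\mathbb ES-\theta|\le C\mathcal E/\kappa$.

**Step 3: Second moment.** The difference $|\bar h(\tilde Y)-[f(U)]_{\epsilon\tau}|$ is at most both $2\epsilon\tau$ and $Z/\epsilon$. Its square is therefore at most $2\tau Z$. This is why $h$ is clipped at the smaller level $\epsilon\tau$. Arguing likewise for $\bar f$, we get

$$\bar h(\tilde Y)^2\le2f(U)^2+4\tau Z,\qquad\bar f(Y)^2\le2f(U^*)^2+4\tau|f(Y)-f(U^*)|.$$

Also $\mathbb E\,W_2^4(g_V,g'_V)\le\sigma^2\mathbb W^2\le\tau\mathcal E$. Since $R$ and $|1-R|$ are at most $1/\kappa$, we obtain $\mathbb ES^2\le C\tau\mathcal E/\kappa^2$ and $|S|\le3\tau/\kappa$.

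**Step 4: Selection.** Note that $\tau\ell/n=s^2/\eta\le\mathcal E$. By Bernstein's inequality and Step 2, with probability at least $1-2e^{-\ell}$,

$$|\mathbb P_nS-\theta|\le C_0\,\mathcal E/\kappa$$

for a universal constant $C_0\ge1$. Fix $\eta=\kappa/(8C_0)$, and take a union bound over the pairs that contain $g^*$. With probability at least $1-\zeta$,

$$\hat S(g^*,g)\le-\mathbb W(g^*,g)^2/8+u^2\quad\text{for all }g\in\mathcal G,\qquad u^2=\frac{8C_0^2}{\kappa^2}\big(b^2+s^2+\varrho^2\delta^2\big).$$

By antisymmetry and the definition of $\hat g$,

$$\mathbb W(\hat g,g^*)^2/8-u^2\le\hat S(\hat g,g^*)\le\max_g\hat S(g^*,g)\le u^2.$$

Hence $\mathbb W(\hat g,\mu)\le b+4u$, as claimed.

**Step 5: The case $\epsilon>\eta^2$.** Here the summand is $\bar f(V,\tilde Y)-W_2^2(g_V,g'_V)/4$. Steps 1–4 apply with $Y$ replaced by $\tilde Y$, with $R=w=1$, and with $b$ replaced by $b+\delta$. The last two terms of (9) are not needed. Since $\delta\le\varrho\delta/\eta^2$, the same bound follows. ∎

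### B.4 Proof of Theorem 2

**(a)** Let $(\alpha,\beta)$ be admissible, and put $t=W_2(\alpha,\beta)$, $\nu=\mu+\epsilon(\alpha-\beta)$ and $W=W_2(\mu,\nu)$. Lemma 1 and (5) give

$$W^2/2\le\epsilon(\alpha f-\beta f)\le2\epsilon\chi_\mu Wt,$$

so $W\le4\chi_\mu\epsilon t$.

Conversely, suppose $\omega_\mu(\epsilon,\delta)\le c\,\epsilon\delta$ for all $\epsilon$ and $\delta$. For every $f\in\mathcal F$, (7) gives $\epsilon|\alpha f-\beta f|\le N_\mu(f)\,c\epsilon t+(c\epsilon t)^2$. Dividing by $\epsilon$ and letting $\epsilon\to0$ shows that $\chi_\mu\le c$.

For the last claim, continuity of $W_2$ along mixtures provides a law $\nu\le2\mu$ with $W_2(\mu,\nu)=\delta$. The pair $(\nu/2,\mu/2)$ is admissible, and its members are at distance at most $\delta$. Lemma 2(a) with $t=2/\epsilon$ gives $\delta\le12\,\omega_\mu(\epsilon,\delta)/\epsilon$.

**(b)** First let $\mu=G_\#\gamma$. The case of a point mass is trivial. Otherwise, restrict to the affine hull of the support, so that $\gamma$ has a log-concave density $p$.

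An admissible pair $(\alpha,\beta)$ pulls back under $G$ to densities $a_0,a_1\le p$, at distance at most $W_2(\alpha,\beta)/l$. By (F4) and the inequality $\det((1-t)I+tM)\ge(\det M)^t$,

$$a_t(\Psi_tz)\le a_0(z)^{1-t}a_1(\Psi z)^t\le p(z)^{1-t}p(\Psi z)^t\le p(\Psi_tz).$$

Thus $a_t\le p$ for every $t$. Integrating along the Lipschitz curves $t\mapsto G(\Psi_tz)$ and using the Cauchy–Schwarz inequality,

$$|\alpha f-\beta f|\le L\int_0^1\!\!\int|\nabla f|\big(G(\Psi_tz)\big)\,|\Psi z-z|\,a_0(z)\,dz\,dt\le\frac Ll\,N_\mu(f)\,W_2(\alpha,\beta).$$

For general $K$, apply this to $(\alpha/K,\beta/K)$ and use $N_{G_\#\gamma}(f)\le\sqrt K\,N_\mu(f)$.

**(c)** Let the two sets be at distance $d_0>0$. Let $\mu_1,\mu_2$ be the conditional laws on them, and put $W_0=W_2(\mu_1,\mu_2)$ and $\theta=\delta^2/W_0^2$. For small $\delta$, the pair $(\theta\mu_1,\theta\mu_2)$ is admissible, and its members are at distance $\delta$.

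Every coupling of $\mu$ and $\mu+\epsilon\theta(\mu_1-\mu_2)$ moves mass at least $\epsilon\theta$ between the sets. Hence $\omega_\mu(\epsilon,\delta)\ge(d_0/W_0)\sqrt\epsilon\,\delta$.

**(d)** Constants in this part depend only on $k$. The law $\mu$ is the image of the uniform law on $[-1,1]$ under $G(z)=\operatorname{sign}(z)|z|^{1/k}$, and

$$|G(z+u)-G(z)|\asymp|u|\,(|z|+|u|)^{1/k-1}.$$

For an admissible pair, the function $\phi(z)=2(\alpha-\beta)([-1,G(z)])$ is 1-Lipschitz. Put $b=|\phi(0)|\le1$. For $\epsilon\le1/2$, the law $\mu+\epsilon(\alpha-\beta)$ lies between $\mu/2$ and $3\mu/2$. The monotone coupling then gives

$$W_2^2\big(\mu,\mu+\epsilon(\alpha-\beta)\big)\asymp J(\epsilon):=\int_{-1}^1|G(z+\epsilon\phi(z))-G(z)|^2\,dz.$$

On $\{|z|\ge b\}$, we have $|\phi(z)|\le2|z|$. There the integrand is $\asymp\epsilon^2\phi(z)^2|z|^{2/k-2}$, so this region contributes $\lesssim\epsilon^2J(1/2)$.

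On $\{|z|\le b\}$, we have $|\phi|\le2b$. Since $k>2$, this region contributes

$$\lesssim\int_{\mathbb R}(\epsilon b)^2(|z|+\epsilon b)^{2/k-2}\,dz\asymp(\epsilon b)^{1+2/k}.$$

On $\{|z|\le\epsilon b\}$, we have $|\phi|\asymp b$, which gives $J(\epsilon)\gtrsim(\epsilon b)^{1+2/k}$. Using this at $\epsilon=1/2$, and then (2), we obtain

$$J(\epsilon)\lesssim\epsilon^{1+2/k}J(1/2)\lesssim\epsilon^{1+2/k}\,W_2^2(\alpha,\beta).$$

This is the upper bound. For the lower bound, let $\alpha$ and $\beta$ be the restrictions of $\mu$ to the two half-lines, for which $b=1$. ∎

### B.5 Proofs of Proposition 2 and Theorem 3

**Proof of Proposition 2.** Put $D=1-\bar w$. Since $w\in[\kappa,1/\kappa]$, we have $\bar w\in[\kappa^2,\kappa^{-2}]$. Also $\|D\|_{L_q}\le2\kappa^{-2}\|\pi-\hat\pi\|_{L_q}$ for every $q\in[1,\infty]$.

Let $T'$ be an optimal kernel from $Q^wT$ to $P^w$, and set $\nu=QTT'$. From $\kappa^2Q^w\le Q\le\kappa^{-2}Q^w$ and $\kappa^2\mu\le P^w\le\kappa^{-2}\mu$, we get

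$$W_2(QT,\nu)\le F/\kappa,\qquad\kappa^4\mu\le\nu\le\kappa^{-4}\mu. \tag{10}$$

Given $X$, couple $Y\sim\xi_X$ and $\tilde Y\sim\hat\xi_X$ optimally. Pass $\tilde Y$ through $T$ to get $Y''$, and pass $Y''$ through $T'$ to get $Y'$. Then $Y\sim\mu$, $Y'\sim\nu$ and $\|Y-Y'\|_{L_2}\lesssim\delta+M_2+F$.

Moreover, $\mathbb E[\bar w\langle Y'\rangle]=Q^wTT'=P^w=\mathbb E[\bar w\langle Y\rangle]$. This gives the exact identity

$$\nu-\mu=\mathbb E\big[D\,(\langle Y'\rangle-\langle Y\rangle)\big]. \tag{11}$$

*First bound.* The right side of (11) equals $\epsilon(\alpha-\beta)$, where

$$\alpha=\epsilon^{-1}\mathbb E\big[D_+\langle Y'\rangle+D_-\langle Y\rangle\big],\qquad\beta=\epsilon^{-1}\mathbb E\big[D_+\langle Y\rangle+D_-\langle Y'\rangle\big].$$

By (10), $\alpha,\beta\le4\kappa^{-6}\mu$. Also $W_2^2(\alpha,\beta)\le2\kappa^{-2}\,\mathbb E|Y-Y'|^2$. Lemma 2(b) now gives

$$W_2(\nu,\mu)\lesssim\omega_\mu(\epsilon,\ \delta+M_2+F). \tag{12}$$

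Together with (10), this proves the first bound.

*Second bound.* Let $W=W_2(\mu,\nu)$, and take $f$ from Lemma 1 for $(\mu,\nu)$. Split any event $B$ according to the sign of $f(Y')-f(Y)$. On each part, the laws of $Y$ and $Y'$, multiplied by $\kappa^4$, form an admissible pair. Hence (5) gives

$$\mathbb E\big[\mathbb 1_B|f(Y')-f(Y)|\big]\lesssim\chi_\mu W\,\big\|\mathbb 1_B(Y-Y')\big\|_{L_2}.$$

Insert this into (11), using $W^2/2\le\nu f-\mu f$ and $|D|=\int_0^{\kappa^{-2}}\mathbb 1\{|D|>t\}\,dt$. We obtain

$$W\lesssim\chi_\mu\int_0^{\kappa^{-2}}\big\|\mathbb 1\{|D|>t\}(Y-Y')\big\|_{L_2}\,dt .$$

The part $Y''-Y'$ of $Y-Y'$ contributes $\lesssim F$ to the integral. For $\Delta=|Y-Y''|$, split the integral at $\epsilon_4$ and apply the Cauchy–Schwarz inequality. Its contribution is at most

$$\epsilon_4\|\Delta\|_{L_2}+\Big(\int_{\epsilon_4}^{\kappa^{-2}}\frac{dt}t\Big)^{1/2}\|D\Delta\|_{L_2}\lesssim\epsilon_4\|\Delta\|_{L_4}\sqrt{\log(e/\epsilon_4)}.$$

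Finally, $\|\Delta\|_{L_4}\lesssim\delta_4+M_4$ if $(Y,\tilde Y)$ is chosen to be $W_4$-optimal, and (11) holds for this coupling too. ∎

The next lemma is due to Xu (2026); related combinatorics appears in Sturmfels & Zelevinsky (1993). We include a proof because our laws may have atoms.

To break ties, give each source point $z$ the costs $c_z(i)=(|z-y_i|^2,\vartheta_{z,i})\in\mathbb R^2$. The $\vartheta_{z,i}$ are fresh independent uniform variables. Costs are added coordinatewise and compared lexicographically.

**Lemma 4 (Held-out assignment).** *Fix targets $y_1,\dots,y_m$. Build $T$ as in Section 5.2 from $m-1$ i.i.d. reference points with law $P$. Let $Z\sim P$ be a fresh point, and let $q_i$ be the probability, given the references, that $Z$ is assigned index $i$.*

*(i) The vector $q$ has the Dirichlet$(1,\dots,1)$ law.*

*(ii) $\mathbb E|Z-T(Z)|^2=\mathbb E\,W_2^2\big(P_m,\frac1m\sum_i\langle y_i\rangle\big)$, where $P_m$ is the empirical law of $m$ draws from $P$.*

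*Proof.* The point $T(Z)$ is the partner of $Z$ in the almost surely unique optimal assignment of all $m$ sources. Exchangeability gives (ii).

For (i), draw $m-1+k$ sources. For each subset $S$ of size $m-1$, let $H_S(i)$ be the optimal cost of matching $S$ to the targets other than $i$. Put

$$\mathcal A_S(z)=\arg\min_i\{c_z(i)+H_S(i)\}.$$

For $z\notin S$, this set is almost surely a singleton. Let $n_S(i)$ count the sources outside $S$ that are assigned to $i$.

*Optimal matchings of $S$ use only edges $(z,i)$ with $i\in\mathcal A_S(z)$.* Suppose an optimal matching that omits $i_0$ contains $(z,i)$. Superpose an optimal matching that omits $i'$, and replace one copy of $(z,i)$ by $(z,i')$. In the resulting bipartite multigraph, $i_0$ and $i$ have degree one, and all other vertices have degree two. It therefore splits into two matchings, which omit $i_0$ and $i$ respectively. Comparing costs gives $c_z(i)+H_S(i)\le c_z(i')+H_S(i')$, as claimed.

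It follows that $|\mathcal A_S(z)|\ge2$ exactly when $z\in S$. Hence $H_S$, up to an additive constant, determines $S$.

*Distinct subsets have distinct count vectors.* For $S\ne S'$, the set $I=\arg\min(H_{S'}-H_S)$ is thus a nonempty proper set of indices. If $\mathcal A_S(z)$ meets $I$, then $\mathcal A_{S'}(z)\subseteq I$.

An optimal matching of $S$ that omits an index outside $I$ shows that at least $n_S(I)+|I|$ sources have the first property. An optimal matching of $S'$ that omits an index in $I$ shows that at most $n_{S'}(I)+|I|-1$ sources have the second. So $n_S\ne n_{S'}$.

There are $\binom{m-1+k}{m-1}$ subsets, and equally many count vectors with sum $k$. By exchangeability, $n_S$ is therefore uniformly distributed for a fixed $S$. Given $q$, it is multinomial. As $k$ is arbitrary, all moments of $q$ agree with those of the Dirichlet$(1,\dots,1)$ law. ∎

**Proof of Theorem 3.** The learner solves $m$ assignment problems, so it runs in polynomial time. Each candidate unit is kept with probability $\kappa\,\mathbb Ew\ge\kappa^2$, so the expected number kept is at least $7m$. Chernoff's bound gives failure probability at most $e^{-m}$.

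Conditionally on success, the three samples used are independent and i.i.d. from $P^w$, $Q^w$ and $Q$. Write $\bar r=\bar r_m(\mu)$. By convexity, $r_j$ is nonincreasing in $j$, so $r_m(\mu)\le\bar r$.

*Displacement.* Couple a sample from $Q^w$ optimally to a second sample from $P^w$. Lemma 4(ii), the triangle inequality and Lemma 2(c) give

$$(\mathbb EM_2^2)^{1/2}\le W_2(Q^w,P^w)+2r_m(P^w)\lesssim\delta+\bar r.$$

*Fit.* We have $Q^wT=\sum_iq_i\langle Y_i\rangle$, where $q$ is Dirichlet and independent of the $Y_i$. Order the weights as $q_{(1)}\ge\dots\ge q_{(m)}$, and set $q_{(m+1)}=0$.

Then $Q^wT$ is a mixture over $j$ of the empirical laws of the $j$ heaviest points, with weights $j(q_{(j)}-q_{(j+1)})$. Each weight has mean $1/m$, because $\mathbb Eq_{(j)}=\frac1m\sum_{i=j}^m\frac1i$. By convexity and Lemma 2(c),

$$\mathbb EF^2\le\bar r_m(P^w)^2\lesssim\bar r^2.$$

*Conclusion.* Given $T$, the output is the empirical law of $m$ draws from $QT$. Couple these to draws from $\nu$. By (10), (12) and Lemma 2(c),

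$$\mathbb E\big[W_2(\hat\mu,\mu)\mid T\big]\le F/\kappa+r_m(\nu)+W_2(\nu,\mu)\lesssim F+\bar r+\omega_\mu(\epsilon,\ \delta+M_2+F).$$

Let $u_0=\delta+\bar r$. By Lemma 2(b), $\omega_\mu(\epsilon,u)\le6(1+u^2/u_0^2)\,\omega_\mu(\epsilon,u_0)$ for all $u$. The last term above thus has expectation $\lesssim\omega_\mu(\epsilon,u_0)$.

If $\bar r\le\delta$, then $\omega_\mu(\epsilon,u_0)\le24\,\omega_\mu(\epsilon,\delta)$. Otherwise, $\omega_\mu(\epsilon,u_0)\le2\bar r$ by (2). ∎

### B.6 Proof of Theorem 4

**Upper bound.** Run the transport WDR-learner, and apply Theorem 3 and Lemma 2(c) with $K=2$. If the learner fails, return $\mu$, which is within $\delta$ of $\mu_P$ by convexity.

**Lower bound.** Let $(\alpha,\beta)$ be $\mu$-admissible with $W_2(\alpha,\beta)\le\delta$. The laws $\mu^\pm=\mu\pm(\alpha-\beta)$ are within $\delta$ of $\mu$. Let $T^\pm$ be optimal kernels from $\mu$ to $\mu^\pm$, and put $\xi^\pm_x=\hat\xi_xT^\pm$. These depend only on $x_0$, and

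$$\mathbb E\,\xi^\pm_X=\mu^\pm,\qquad\mathbb E\,W_2^2(\xi^\pm_X,\hat\xi_X)\le\delta^2 .$$

For $u\in\{0,\kappa\epsilon\}$ and a set $B\subset[0,1]$ of measure $(1+u)/2$, define

$$(\pi,\xi)=\begin{cases}\big(\hat\pi/(1+u),\ \xi^+\big)&\text{if }x_1\in B,\\ \big(\hat\pi/(1-u),\ \xi^-\big)&\text{if }x_1\notin B.\end{cases}$$

Set the outcome under the other treatment to zero. Since $\hat\pi\le1-u$, we have $|\pi-\hat\pi|\le u\le\min(\kappa,\epsilon)$. The target is $\mu_u=\mu+u(\alpha-\beta)$, whatever the set $B$. So all these processes belong to $\mathcal P$.

Now divide $[0,1]$ into $J$ equal cells, and regard each cell as a circle. In each cell, independently, let $B$ be a uniformly placed arc of relative length $(1+u)/2$.

Except with probability at most $n^2/J$, the observed values of $X_1$ fall into distinct cells. Given such covariates, and averaging over $B$, the observations are independent and satisfy

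$$\mathbb P(A=a,\ Y\in\cdot\mid X)=\frac{1+u}2\cdot\frac{\hat\pi}{1+u}\,\xi^++\frac{1-u}2\cdot\frac{\hat\pi}{1-u}\,\xi^-=\hat\pi\,\frac{\xi^++\xi^-}2 .$$

This does not depend on $u$. The two mixtures are therefore within $n^2/J$ in total variation.

Le Cam's two-point argument with $J\to\infty$, followed by Lemma 2(a) with $t=1/\kappa$, gives

$$\mathfrak M_n\ge\tfrac12W_2(\mu,\mu_{\kappa\epsilon})\ge\tfrac\kappa{12}\,W_2\big(\mu,\ \mu+\epsilon(\alpha-\beta)\big).$$

Taking the supremum over $(\alpha,\beta)$ proves the lower bound. The last assertion of the theorem follows from Theorem 2(a). ∎
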